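# Sharp Logarithmic Stability of Graphon Processes in the Cut Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Chayes, Cohn, and Holden proved that two integrable $[0,1]$-valued graphons over $\sigma$-finite spaces generate the same graphon process exactly when their cut distance is zero. We determine how close the processes must be when the distance is small. Over probability spaces, the law at a fixed time is Lipschitz in the graphon. In general it is only logarithmically continuous. Among graphons of $L^1$ norm at most one and cut distance at most $e^{-L}$, the largest total variation distance at time $t$ has order $(t/L)^4$, uniformly for $1\le t\le c\sqrt L$. A second construction shows that it is at least $1-\varepsilon$ once $L\ge1$ and $t\ge C_\varepsilon\sqrt L$. If the degree functions also have $L^p$ norm at most one, the order in the first range becomes $t^{2p+2}/L^{4p}$. Finally, a tail bound on the degree function restores Hölder continuity at a fixed time if and only if it is exponential. All of these results also hold for the weak kernel distance between graphons.

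## 1. Introduction

In the theory of dense graph limits, the counting lemma says that the cut metric controls sampling (Lovász and Szegedy, 2006; Borgs, Chayes, Lovász, Sós, and Vesztergombi, 2008). If two graphons are at cut distance $\delta$, then their samples of a fixed size are at total variation distance $O(\delta)$. This paper finds the corresponding bound for sparse exchangeable graphs.

The model goes back to Caron and Fox (2017), and was developed in general by Veitch and Roy (2015) and Borgs, Chayes, Cohn, and Holden (2018). One starts from an integrable symmetric function $W\colon S\times S\to[0,1]$ over a $\sigma$-finite space $(S,\mu)$. The vertices at time $t$ form a Poisson process of intensity $t\mu$, edges are drawn independently with probabilities given by $W$, and isolated vertices are discarded. Call the result $G_t(W)$. Borgs, Chayes, Cohn, and Holden (2018, Theorem 27) showed that two graphons give the same process if and only if their cut distance vanishes.

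Later work turned this into a continuity statement. Janson (2022) and Borgs, Chayes, Cohn, and Veitch (2019) showed that cut convergence implies convergence of the samples in distribution. Borgs, Chayes, Cohn, and Lovász (2019) introduced the weak kernel distance and proved that it metrizes this convergence. They also proved a counting lemma for subgraph densities when the degree functions are bounded. To our knowledge, the modulus of continuity of the law was not known for either distance, nor was it known whether the law is Hölder continuous.

We show that for fixed $t\ge1$ and $\|W\|_1\le1$ the modulus has order exactly
$$\frac1{\log^4(1/\delta)}.$$
The lower bound comes from vertices of large degree, which we call hubs. Suppose each hub has a hidden vector in $\{0,1\}^n$. With about $n^2$ neighbors per hub, the number of common neighbors of two hubs can carry the parity of the inner product of their vectors, despite the Poisson noise. Making the edge between them depend on this parity costs only $2^{-\Omega(n)}$ in cut distance. Two such hubs can appear with probability of order $n^{-4}$.

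The matching upper bound shows that no other construction does better before time $c\sqrt{\log(1/\delta)}$. At a constant multiple of that time a different construction takes over, and a single sample can tell the two graphons apart with probability close to one. Over probability spaces this cannot happen before a time of order $\log(1/\delta)$.

Section 2 gives the definitions and states the results. Appendices A and B contain the two constructions. Appendix C reduces upper bounds to a matrix approximation problem, and Appendix D develops the polynomial approximation needed to solve it. Appendix E proves the sharp upper bound, and Appendix F treats exponential tails.

**Remark 1.** Several of our tools are borrowed. The small discrepancy of the inner product modulo two is Lindsey's lemma (see Chor and Goldreich, 1988). Approximation by matrices of small factorization norm is a standard method in communication complexity (Linial and Shraibman, 2009). The square-root saving in Appendix D is in the spirit of Nisan and Szegedy (1994) and Buhrman, Cleve, and Wigderson (1998), and uses the classical proof of Jackson's theorem. Lemma 9 is a Margulis–Russo formula. The thinning property of graphon processes was emphasized by Veitch and Roy (2019).

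## 2. Definitions and Main Results

### 2.1 Graphons and Distances

A *graphon* is a symmetric integrable function $W\colon S\times S\to[0,1]$ over a $\sigma$-finite space $(S,\mu)$. For a bounded, integrable, symmetric kernel $U$, let $D_U(x)=\int U(x,y)\,d\mu(y)$ be its degree function and $\|U\|_{2\to2}$ its operator norm on $L^2(\mu)$. Put
$$\|U\|_\square=\sup_{X,Y\subseteq S}\Big|\int_{X\times Y}U\Big|,\qquad \|U\|_*=\max\Big\{\|U\|_{2\to2},\ \|D_U\|_2,\ \Big|\int U\Big|\Big\}.$$

To *overlay* two graphons, extend them by zero to spaces of infinite measure and pull them back to a coupling of these spaces. Let $U$ be the difference of the pullbacks. The *cut distance* $\delta_\square$ is the infimum of $\|U\|_\square$ over all overlays (Borgs, Chayes, Cohn, and Holden, 2018, Definition 5 and Appendix A).

For graphons with degree functions in $L^2$, the *kernel distance* is the infimum over overlays of
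$$\max\Big\{\|U\|_{2\to2},\ \|D_U\|_2^{1/2},\ \Big|\int U\Big|^{1/3}\Big\}.$$
The *weak kernel distance* $\delta_\diamond$ is the infimum of all $r>0$ such that, after each of the two measures is decreased by total mass at most $r^2$, the kernel distance is defined and at most $r$ (Borgs, Chayes, Cohn, and Lovász, 2019).

Throughout, $\operatorname{dist}$ denotes either $\delta_\square$ or $\delta_\diamond$. Every statement holds for both choices.

### 2.2 Graphon Processes

Let $\widetilde G_t(W)$ be the graph whose vertices are the points of a Poisson process of intensity $t\mu$. We call the location of a vertex its *type*. Distinct vertices of types $x$ and $y$ are joined independently with probability $W(x,y)$. Deleting isolated vertices and forgetting types gives a finite unlabeled graph $G_t(W)$. Its law is unchanged by overlaying.

**Definition 2.** Let $d_t(W,W')$ be the total variation distance between the laws of $G_t(W)$ and $G_t(W')$. For $1\le p<\infty$, let $\mathscr W_p$ be the class of graphons with $\|W\|_1\le1$ and $\|D_W\|_p\le1$, and set
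$$\omega_p(t,\delta)=\sup\{d_t(W,W'):W,W'\in\mathscr W_p,\ \operatorname{dist}(W,W')\le\delta\}.$$

Thus $\mathscr W_1$ consists of all graphons with $\|W\|_1\le1$.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). It says that an expected sum over $k$-tuples of distinct Poisson points is an integral against the $k$th power of the intensity, in which the other points are replaced by an independent copy of the process. We also use the Chernoff bound
$$\mathbb P(\operatorname{Poisson}(\lambda)\ge x)\le(e\lambda/x)^x\qquad(x>0).\tag{1}$$

### 2.3 The Modulus of Continuity

**Theorem 3.** *For every $p\in[1,\infty)$ there are $c,C>0$ such that, whenever $1\le t\le c\sqrt L$,*
$$c\,\frac{t^{2p+2}}{L^{4p}}\le\omega_p(t,e^{-L})\le C\,\frac{t^{2p+2}}{L^{4p}}.$$

The lower bound is proved in Appendix A and the upper bound in Appendix E. For the latter we interpolate between the graphons and study the effect of one edge as a function of the neighborhoods of its endpoints. Most vertices of the sample lie in a few classes of twins. On each class, thinning makes this effect close to a polynomial of low degree in the number of common neighbors.

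For $p=1$ and $t=c\sqrt L$, the distance is still $O(L^{-2})$. The next theorem shows that the range of $t$ cannot be extended by more than a constant factor.

**Theorem 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\omega_1(t,e^{-L})\ge1-\varepsilon$ whenever $L\ge1$ and $t\ge C_\varepsilon\sqrt L$.*

The proof, in Appendix B, builds an address system into the graphon. This allows a hidden vector of order $L$ bits to be read from the neighborhood of a hub in an unlabeled graph.

For $p=1$, the examples in both theorems are step graphons of $L^1$ norm exactly one. Both results therefore also hold among normalized graphons, where the cut metric agrees with the stretched cut metric. We do not determine the behavior between $c\sqrt L$ and $C_\varepsilon\sqrt L$, or the separation time for $p>1$.

### 2.4 Hölder Continuity

By Theorem 3, no single moment bound gives Hölder continuity. We can say exactly which tail bounds do. For non-increasing $\tau\colon[1,\infty)\to[0,1]$, let $\mathscr W(\tau)$ be the class of graphons with $\|W\|_1\le1$ and $\mu\{D_W>u\}\le\tau(u)$ for all $u\ge1$.

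**Theorem 5.** *Fix $t>0$ and $\tau$.*

*(i) If $\tau(u)=O(e^{-\kappa u})$ for some $\kappa>0$, then there are $C,\alpha>0$ such that $d_t(W,W')\le C\operatorname{dist}(W,W')^\alpha$ for all $W,W'\in\mathscr W(\tau)$.*

*(ii) Otherwise there are $W,W_1,W_2,\ldots\in\mathscr W(\tau)$ and positive numbers $\delta_k\to0$ such that*
$$\operatorname{dist}(W_k,W)\le\delta_k\qquad\text{and}\qquad d_t(W_k,W)\ge\delta_k^{o(1)}.$$
*These graphons have degree functions in $L^p$ for every $p\in[1,\infty)$.*

Part (ii) is proved in Appendix A and part (i) in Appendix F. The graphon in (ii) satisfies the hypothesis under which Borgs, Chayes, Cohn, and Holden (2018, Proposition 30(ii)) obtain left convergence. So Hölder continuity can fail at a single graphon all of whose connected subgraph densities are finite.

## Appendix A. Parity Graphons

For $x,y\in\{0,1\}^n$, let $x\cdot y$ be the integer inner product, and define
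$$h_n(x,y)=\frac{(-1)^{x\cdot y}-2^{-n}}{1+2^{-n}}.$$
Then $|h_n|\le1$, the average of $h_n$ is zero, and
$$(-1)^{x\cdot y}h_n(x,y)\ge1-2^{1-n}.\tag{2}$$

**Lemma 6.** *Let $W^+,W^-$ be graphons over one space, with degree functions in $L^2$. Let $X,Y$ be equal or disjoint copies of $\{0,1\}^n$ in this space, each with uniform measure of total mass $a\le1$. Suppose that $U=W^+-W^-$ equals $h_n$ on $X\times Y$ and $Y\times X$, and vanishes elsewhere. Then $\operatorname{dist}(W^+,W^-)\le4\cdot2^{-n/4}$, which is at most $e^{-L}$ if $n\ge6L+8$.*

**Proof.** The matrix $((-1)^{x\cdot y})$ has orthogonal rows, so $\|U\|_{2\to2}\le2\cdot2^{-n/2}$. Since $\mu(X\cup Y)\le2$, we have $\|U\|_\square\le2\|U\|_{2\to2}$ and $\|D_U\|_2\le\sqrt2\|U\|_{2\to2}$. Finally, $\int U=0$. ∎

Given $n\in\mathbb N$ and $t,w,a>0$, we define the *parity graphons* $W^\pm$. The hub types form the set $\{0,1\}^n$, with uniform measure of total mass $a$. The leaf types are $1,\dots,n$, each of measure $w/t$. For hub types $x,y$ and leaf types $i,j$, set
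$$W^\pm(x,y)=\frac{1\pm h_n(x,y)}2,\qquad W^\pm(x,i)=x_i,\qquad W^\pm(i,j)=0.$$
Write $b=nw/t$. Then $\|W^\pm\|_1=ab+a^2/2$. The degree function is at most $a+b$ on hubs and at most $a$ on leaves.

**Lemma 7.** *If $n\ge40$, $w\ge20$, and $ta\le1$, then*
$$d_t(W^+,W^-)\ge\tfrac1{22}(ta)^2e^{-10n/w}.$$

**Proof.** Let $\theta=\arcsin(\pi/w)$. If a graph has exactly two vertices of degree at least three, let $N$ be their number of common neighbors, and let $\sigma$ be $1$ if they are adjacent and $-1$ otherwise. Set $\varphi=\sigma\cos(\theta N)$ on such graphs and $\varphi=0$ on all others.

By the exponential Markov inequality, a hub of uniformly random type has at most two leaf neighbors with probability at most
$$e^2\Big(\frac{1+e^{-w(1-1/e)}}2\Big)^n\le\varepsilon_n:=8(0.51)^n.$$
Let $M$ be the number of hubs, which is Poisson with mean $ta$. If $M\le1$, then $\varphi=0$. Given $M\ge3$, we have $\varphi=0$ except with probability at most $3\varepsilon_n$. Given $M=2$, the vertices of degree at least three are exactly the hubs, except with probability at most $2\varepsilon_n$, and in the exceptional case $\varphi=0$.

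Consider two hubs of types $x,y$, put $j=x\cdot y$, and define $\sigma$ and $N$ using these hubs. They are independent, $\mathbb E\sigma=\pm h_n(x,y)$, and $N$ is Poisson with mean $wj$. Therefore
$$\mathbb E\cos(\theta N)=e^{-wj(1-\cos\theta)}\cos(wj\sin\theta)=(-1)^je^{-wj(1-\cos\theta)}.$$
Since $1-\cos\theta\le\pi^2/w^2$, inequality (2) gives $\pm\mathbb E[\sigma\cos(\theta N)]\ge\frac12e^{-10n/w}$.

Our assumptions imply $\mathbb P(M\ge3)\le\mathbb P(M=2)$ and $5\varepsilon_n\le\frac14(0.6)^n\le\frac14e^{-10n/w}$. Hence
$$\pm\mathbb E\varphi(G_t(W^\pm))\ge\tfrac14\mathbb P(M=2)e^{-10n/w}\ge\frac{(ta)^2}{8e}e^{-10n/w}.$$
The lemma follows because $|\varphi|\le1$. ∎

**Proof of the lower bound in Theorem 3.** Take $n=w=\lceil6L\rceil+40$, so that $b=n^2/t\ge t$.

For $p=1$, choose $a$ with $ab+a^2/2=1$. Then $1/(2b)\le a\le1/b$. For $p>1$, choose $a=(4b)^{-p}$. Then $\|W^\pm\|_1\le1$ and
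$$\int D_{W^\pm}^p\le a(2b)^p+ba^p\le1.$$
In both cases $W^\pm\in\mathscr W_p$ and $c_pt^{p+1}L^{-2p}\le ta\le1$ for some $c_p>0$. Apply Lemmas 6 and 7. ∎

**Proof of Theorem 5(ii).** Put $w_k=k+20$. By hypothesis, there are arbitrarily large $u_k$ with $\tau(u_k)\ge\exp(-tu_k/(2kw_k))$. Set
$$n_k=\lfloor t(u_k-1)/w_k\rfloor,\qquad a_k=e^{-n_k/k},$$
and take $u_k$ so large that
$$n_k\ge40k,\qquad a_k\le2^{-k-2}\min\{\tau(u_k),\,1/t,\,u_k^{-k}\}.$$
Let $P_k^\pm$ be the parity graphons with parameters $n_k,t,w_k,a_k$. Let $W$ be the disjoint union of all the $P_k^+$, and obtain $W_k$ from $W$ by replacing $P_k^+$ with $P_k^-$.

In the $k$th part, the degree function is at most $u_k$ on hubs and at most one on leaves. This part contributes at most $a_ku_k$ to the $L^1$ norm and at most $2a_ku_k^p$ to the $p$th moment of the degree function. Moreover, $\sum_{k:u_k>u}a_k\le\tau(u)$. So all these graphons lie in $\mathscr W(\tau)$ and have finite moments. Lemma 6 gives $\operatorname{dist}(W_k,W)\le\delta_k:=4\cdot2^{-n_k/4}$.

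The parts other than the $k$th produce no hubs, and hence no edges, with probability at least $3/4$. Taking the disjoint union with an independent graph cannot increase total variation distance. Splitting on whether the other parts are empty and using the triangle inequality, we obtain
$$d_t(W_k,W)\ge\big(\tfrac34-\tfrac14\big)d_t(P_k^+,P_k^-)\ge\frac{t^2}{44}e^{-12n_k/k}=\delta_k^{o(1)}.\qquad∎$$

## Appendix B. Separation by a Single Sample

**Proof of Theorem 4.** Let $q$ be a large integer, and put $n=\lfloor q^2/10\rfloor$ and $r=\lceil2\log_2q\rceil$. Choose sets $Z_x\subseteq[q]^2$, for $x\in\{0,1\}^n$, any two of which differ in more than $q^2/4$ positions. They exist by the greedy Gilbert–Varshamov argument, because a Hamming ball of radius $q^2/4$ contains at most $2^{0.82q^2}$ sets.

The *weight* of a type will mean $t$ times its measure, which is the expected number of vertices of that type. There are four kinds of types.

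- There are *row types* $R_1,\dots,R_q$ and *column types* $Q_1,\dots,Q_q$, each of weight $5$.
- There are *leaf types* $(i,j)\in[q]^2$, each of weight $5$. Type $(i,j)$ is joined to $R_i$ and $Q_j$.
- The *hub types* form two copies $X,Y$ of $\{0,1\}^n$, each with uniform weights of total $K$. A hub type $x$ in either copy is joined to the leaf types in $Z_x$.
- There are *marker types* $1,\dots,r$, where type $i$ has weight $i\sqrt q$ and is joined to itself. Assign distinct subsets of $[r]$, each of size at least two, to the $2q+2$ *names* $R_1,\dots,R_q,Q_1,\dots,Q_q,X,Y$. A type bearing a name is joined to the markers in the corresponding subset.

Let $W^\pm$ be $1$ on joined pairs, $(1\pm h_n)/2$ between $X$ and $Y$, and $0$ elsewhere.

*Normalization.* Since $h_n$ has mean zero,
$$t^2\|W^\pm\|_1=m_0+m_1K+K^2,$$
where $m_0,m_1\ge0$ do not depend on $K$ or the sign. Pairs consisting of a leaf and a row or column contribute $100q^2$ to $m_0$. Pairs consisting of a leaf and a hub contribute at most $20q^2$ to $m_1$. Pairs involving markers contribute $o(q^2)$ to each. Thus $m_0,m_1\le101q^2$ for large $q$.

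If $t>11q$, we can therefore choose $K$ so that $\|W^\pm\|_1=1$, and then
$$\frac t{11q}-1\le K\le t.\tag{3}$$
In particular, Lemma 6 applies with $a=K/t$.

*A likely event.* Call a position $(i,j)$ *visible* if the types $(i,j)$, $R_i$, and $Q_j$ all occur. Consider the following conditions.

(a) The numbers of markers of types $1,\dots,r$ are strictly increasing and at least four.

(b) At most $q^2/4$ positions are invisible.

(c) There is a hub in $X$ and a hub in $Y$.

By Chebyshev's inequality, (a) fails with probability $O(r^2/\sqrt q)$. By the law of large numbers, with probability $1-o(1)$ at most a twentieth of the types are missing among each of the rows, columns, and leaves. This implies (b). Condition (c) fails with probability at most $2e^{-K}$.

*Decoding.* Assume (a)–(c), and group the vertices by their closed neighborhoods. Each group is a clique. Markers of one type form an entire group: they are not adjacent to other markers or to leaves, and every named vertex is adjacent to markers of at least two types. The graph on the non-markers is 3-colorable, with color classes the leaves, the hubs in $Y$, and the rest. So every other group has at most three vertices.

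By (a), the unlabeled graph therefore determines the markers and their types. Adjacency to markers identifies every named vertex and its name. The remaining vertices are leaves. A leaf in a visible position reveals that position through its row and column neighbors. For every hub $x$ we thus know $Z_x$ on the visible positions, and by (b) this determines $x$.

Choose one hub from $X$ and one from $Y$ uniformly at random, and decode their types $x,y$. Guess $+$ if they are adjacent and $x\cdot y$ is even, or if they are non-adjacent and $x\cdot y$ is odd. Otherwise guess $-$. Conditions (a)–(c) depend only on the types, so by (2) the error probability under either sign is at most
$$o(1)+2^{-n}+2e^{-K},$$
where $o(1)$ depends only on $q$.

Take $q=\max\{q_0,\lceil13\sqrt L\rceil\}$, with $q_0$ large in terms of $\varepsilon$. Then $n\ge6L+8$, so $\operatorname{dist}(W^+,W^-)\le e^{-L}$. If $t\ge C_\varepsilon\sqrt L$ with $C_\varepsilon$ large, (3) makes the error probability at most $\varepsilon/2$. Hence $d_t(W^+,W^-)\ge1-\varepsilon$. ∎

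## Appendix C. Interpolation and Factorization

We first pass to a finite measure space and bounded degree functions.

**Lemma 8.** *Let $W,W'\in\mathscr W_1$ have underlying measures $\mu,\mu'$. Suppose $\operatorname{dist}(W,W')\le\delta$, where $0<\delta\le1/2$, and let $t>0$ and $R\ge2$. Then there are graphons $W_0,W_1$ over one finite measure space, with degree functions at most $R$, such that*
$$\|W_1-W_0\|_*\le9\sqrt R\,\delta^{1/4}$$
*and*
$$d_t(W,W')\le d_t(W_0,W_1)+2t\big(\mu\{D_W>R\}+\mu'\{D_{W'}>R\}\big)+5t\delta.$$
*If $W,W'$ both belong to $\mathscr W_p$, or both to $\mathscr W(\tau)$, then so do $W_0,W_1$.*

**Proof.** For $\delta_\square$, choose an overlay whose difference $U$ satisfies $\|U\|_\square\le2\delta$. For $\delta_\diamond$, decrease each measure by at most $4\delta^2$ and choose an overlay with $\|U\|_*\le2\delta$. The decrease changes the two laws by at most $8t\delta^2\le4t\delta$ in total.

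Delete the set $E$ where either degree function exceeds $R$. It has measure at most $2/R\le1$, and deleting it changes each law by at most $t$ times its measure. Let $U'$ be the restricted difference.

In the cut case, $|\int U'|\le2\delta$ and $\|D_{U'}\|_2^2\le R\|D_{U'}\|_1\le4R\delta$. Fixing two adjacent vertices of a four-cycle gives
$$\|U'\|_{2\to2}^4\le\operatorname{tr}\big((U')^4\big)\le4\|U'\|_\square\|U'\|_1\le16\delta.$$
In the kernel case, $D_{U'}=D_U-U\mathbf 1_E$ off $E$, and $\int U'=\int U-2\int_ED_U+\int_{E\times E}U$. Hence $\|U'\|_*\le8\delta$.

Finally, restrict to sets of finite measure increasing to the whole space. The kernels and their degree functions converge in $L^1$. Being bounded, they also converge in $L^2$, so the differences converge in $\|\cdot\|_*$. The laws converge because the expected number of lost edges tends to zero. A sufficiently large set therefore gives both bounds.

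None of these operations increases the measure of $\{D>u\}$ for any $u>0$, which proves the last assertion. ∎

Fix a function $\varphi$ from finite unlabeled graphs to $[0,1]$ that ignores isolated vertices. For a finite graph $H$ and $A,B\subseteq V(H)$, add two new vertices with neighborhoods $A$ and $B$. Let $\Delta_H(A,B)\in[-1,1]$ be the change in $\varphi$ when these two vertices are joined.

If $H=\widetilde G_T(W)$ has vertex types $(z_v)$, let $A_x$ contain each $v$ with probability $W(x,z_v)$, and let $B_y$ contain each $v$ with probability $W(y,z_v)$. All these choices are conditionally independent.

**Lemma 9.** *Let $W_0,W_1$ be graphons over one finite measure space. Put $U=W_1-W_0$ and $W_s=W_0+sU$ for $0\le s\le1$. Then, with $H=\widetilde G_t(W_s)$,*
$$\frac d{ds}\mathbb E\varphi(G_t(W_s))=\frac{t^2}2\iint U(x,y)\,\mathbb E\Delta_H(A_x,B_y)\,d\mu(x)\,d\mu(y).$$

**Proof.** Given $n$ vertices and their types, the expectation of $\varphi$ is affine in each edge probability. Its derivative in $s$ is a sum of $\binom n2$ terms. Each is at most one in absolute value, and all have the same integral over the types. We may therefore differentiate the Poisson series term by term and use $\binom n2\frac{t^n}{n!}=\frac{t^2}2\frac{t^{n-2}}{(n-2)!}$. ∎

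Over a probability space, each of the $4^{|V(H)|}$ pairs $(A,B)$ contributes at most $\|U\|_\square$ to the double integral. This gives $d_t(W_0,W_1)\le\frac12t^2e^{3t}\|U\|_\square$, the dense estimate used for comparison in the introduction.

For a finite real matrix $g$, let $\gamma(g)$ be the least $\Gamma$ for which $g(A,B)=\langle\xi_A,\zeta_B\rangle$ with Euclidean vectors of norm at most $\sqrt\Gamma$. Direct sums show that $\gamma$ is subadditive, and tensor products show that it is submultiplicative under entrywise products. Adding zero rows and columns does not change it.

**Lemma 10.** *Let $W\in\mathscr W_1$ be over a finite measure space, and let $H=\widetilde G_T(W)$. For each value of $H$, let $g_H$ be a matrix indexed by pairs of subsets of $V(H)$, with $\gamma(g_H)\le\Gamma$. Then every bounded symmetric kernel $U$ satisfies*
$$\Big|\iint U(x,y)\,\mathbb Eg_H(A_x,B_y)\,d\mu(x)\,d\mu(y)\Big|\le(2+8T)\,\Gamma\,\|U\|_*.$$

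**Proof.** Condition on $H$ and its types, and factor $g_H$. The conditional expectation of $g_H(A_x,B_y)$ is
$$\langle\xi_\emptyset+\xi(x),\ \zeta_\emptyset+\zeta(y)\rangle,$$
where $\xi(x)=\mathbb E\xi_{A_x}-\xi_\emptyset$ and $\zeta(y)=\mathbb E\zeta_{B_y}-\zeta_\emptyset$. We have
$$\|\xi(x)\|^2\le4\Gamma\,\mathbb P(A_x\ne\emptyset)\le4\Gamma\sum_vW(x,z_v).$$
Thus $\xi$ and $\zeta$ have $L^2$ norm at most $2\sqrt{\Gamma Q}$, where $Q=\sum_vD_W(z_v)$.

Expand the inner product. The constant term is controlled by $|\int U|$, the two mixed terms by $\|D_U\|_2$, and the last term by $\|U\|_{2\to2}$. The total is at most $(1+2\sqrt Q)^2\Gamma\|U\|_*\le(2+8Q)\Gamma\|U\|_*$. Finally, $\mathbb EQ=T\|W\|_1\le T$. ∎

## Appendix D. Polynomial Approximation of Thinned Counts

For $z\in\mathbb C$, define a sequence $\beta_z$ by
$$\beta_z(k)=\Big(\frac89\Big)^z\binom zk8^{-k},\qquad k=0,1,2,\dots.$$
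For a non-negative integer $z$, this is the binomial distribution with parameters $z$ and $1/9$. The estimate
$$\sum_k\Big|\binom zk\Big|r^k\le(1-r)^{-|z|}\qquad(0\le r<1)\tag{4}$$
shows that $z\mapsto\beta_z$ is an entire function with values in $\ell^1$.

**Lemma 11.** *If $|z|\le1+\operatorname{Re}z$, then $\|\beta_z\|_1\le25$.*

**Proof.** Write $z=x+iy$. If $x<1$, then $x\ge-1/2$ and $|z|<2$, and (4) suffices.

Suppose $x\ge1$, so that $y^2\le2x+1\le3x$. For $0\le j\le x/2$ we have $|z-j|\le(x-j)e^{6/x}$. Hence $|\binom zk|\le e^3\binom{\lceil x\rceil}k$ for $k\le x/2$, and these $k$ contribute at most $\frac98e^3<23$ to the norm. By (4) with $r=1/2$, the remaining $k$ contribute at most $4^{-x/2}2^{|z|}\le2$. ∎

Two subsets of an $n$-element set, of sizes $a,b$ and with $u$ common elements, cut it into four cells. Keep each element with probability $1/9$. The numbers kept in the four cells have joint law
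$$\pi(u)=\beta_u\otimes\beta_{a-u}\otimes\beta_{b-u}\otimes\beta_{n-a-b+u}.\tag{5}$$

**Lemma 12.** *Let $a,b,n$ be integers with $1\le a,b\le n/2$, and put $\ell=\min\{a,b\}$. For every $m\in\mathbb N$ and real $J>0$, there is a polynomial $P(u)=\sum_{0\le j\le J}P_j\,(u/\ell)^j$ with coefficients in real $\ell^1$ such that*
$$\sum_j\|P_j\|_1\le C\,6^J$$
*and*
$$\|\pi(u)-P(u)\|_1\le\min\big\{1,\ C_m(\sqrt\ell/J)^m\big\}\qquad(u=0,1,\dots,\ell).$$
*Here $C$ is absolute and $C_m$ depends only on $m$.*

**Proof.** Substitute $u=\ell\sin^2(\theta/2)$, and write $F(\theta)=\pi(u)$. If $|\operatorname{Im}\theta|\le\ell^{-1/2}$, then
$$|u|+|\ell-u|=\ell\cosh(\operatorname{Im}\theta)\le\ell+1.$$
The real parts of $u$ and $\ell-u$ sum to $\ell$, so both numbers satisfy the hypothesis of Lemma 11. That hypothesis is preserved by adding a non-negative real number, so it holds for all four indices in (5). Thus $\|F\|_1\le25^4$ on this strip. Cauchy's estimate gives $\|F^{(m)}\|_1\le25^4m!\,\ell^{m/2}$ on the real line.

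Fix a real even Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put
$$F_J(\theta)=\int F(\theta-s/J)\chi(s)\,ds.$$
This is an even trigonometric polynomial of degree at most $J$, and its coefficients have norm bounded by an absolute constant. The function $\chi$ has integral one and all its higher moments vanish. Taylor's formula therefore gives $\|F-F_J\|_1\le C_m(\sqrt\ell/J)^m$ on the real line.

Now $\cos j\theta=T_j(1-2u/\ell)$, where $T_j$ is the Chebyshev polynomial. The coefficients of $T_j(1-2v)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Expressing $F_J$ in terms of $u/\ell$ gives $P$.

If $C_m(\sqrt\ell/J)^m>1$, take $P=0$ instead. This works because $\pi(u)$ is a probability distribution for $u=0,\dots,\ell$. ∎

## Appendix E. The Sharp Upper Bound

Fix $p\ge1$, and set $k_0=\lceil12p\rceil$ and $k=2^{k_0}$. Constants in this appendix depend only on $p$. We assume $1\le t\le c\sqrt L$ with $c$ small, which also makes $L$ large. Put $T=9t$.

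Call a finite graph *tame* if its vertices can be partitioned into $V_0,V_1,\dots,V_r$ so that:

- $|V_0|\le L/10$ and $r\le L^{1/10}$;
- for each $i\ge1$, all vertices of $V_i$ have the same neighborhood, and it is contained in $V_0$;
- at most $k$ of the classes $V_1,\dots,V_r$ are *large*, meaning that they have more than $L^{3/2}$ vertices.

**Lemma 13.** *If $W\in\mathscr W_1$ is over a finite measure space, then $\widetilde G_T(W)$ is tame with probability at least $1-4L^{-4p}$.*

**Proof.** Put $q=\lceil4p\log L\rceil$ and $d=L/(1000q)$. Call a vertex of type $z$ a *hub* if $TD_W(z)>d$, and a *big hub* if $TD_W(z)>L^{4/3}$. Each of the following four statements fails with probability at most $L^{-4p}$.

*There are at most $(\log L)/10$ hubs.* Their number is Poisson with mean at most $T^2/d\le81000c^2q$. Apply (1), taking $c$ small.

*There are at most $k_0$ big hubs.* Their number is Poisson with mean at most $L^{-1/3}$, so it reaches $k_0$ with probability at most $L^{-k_0/3}$.

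*Every hub that is not big has degree at most $L^{3/2}$.* By the Mecke formula and (1), the expected number of exceptions is at most $(T^2/d)(eL^{-1/6})^{L^{3/2}}$.

*The number $N$ of ordered pairs of adjacent non-hubs is at most $L/20$.* To see this, note that $N^q$ counts sequences of $q$ oriented edges. Group the sequences by their pattern of repeated vertices and apply the Mecke formula. Integrate out vertices in reverse order of first appearance. At each step of the sequence there are three cases.

- Both endpoints are new. There is one such choice, and it contributes a factor at most $T^2$.
- Exactly one endpoint is new. There are at most $4q$ choices, each contributing at most $d$.
- Neither endpoint is new. There are at most $4q^2$ choices, each contributing at most $1$.

Therefore
$$\mathbb EN^q\le(T^2+4qd+4q^2)^q\le(L/100)^q,$$
and $\mathbb P(N>L/20)\le5^{-q}\le L^{-4p}$.

Suppose all four statements hold. Let $V_0$ consist of the hubs and of the non-hubs having a non-hub neighbor. Then $|V_0|\le L/10$. Every other vertex has only hubs as neighbors, so grouping these vertices by neighborhood gives at most $2^{(\log L)/10}\le L^{1/10}$ classes. A large class can be adjacent only to big hubs, so there are at most $k$ large classes. ∎

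For a finite graph $H$, let $I$ contain each vertex independently with probability $1/9$, and define
$$f_H(A,B)=\mathbb E_I\,\Delta_{H[I]}(A\cap I,B\cap I).$$

**Lemma 14.** *If $H$ is tame, there is a matrix $g_H$ with $\gamma(g_H)\le e^{L/2}$ and*
$$|f_H(A,B)-g_H(A,B)|\le C\,\frac{1+|A|^p|B|^p}{L^{4p}}+\mathbf 1\big\{\max(|A|,|B|)>e^{\sqrt L}\big\}.$$

**Proof.** Set $g_H=0$ when the indicator is one. The *profile* of a set $A$ with $|A|\le e^{\sqrt L}$ consists of $A\cap V_0$ and the numbers $|A\cap V_i|$ for $i\ge1$. The number of profiles is at most
$$2^{L/10}(1+e^{\sqrt L})^r\le e^{L/10}.$$
Fixing the profiles of $A$ and $B$ divides the rest of the matrix into at most $e^{L/5}$ rectangular blocks. We work on one block.

Let $A_i=A\cap V_i$ if this set has at most $|V_i|/2$ elements, and let $A_i=V_i\setminus A$ otherwise. Define $B_i$ likewise. The sizes $a_i=|A_i|$ and $b_i=|B_i|$ are constant on the block, and $a_i\le|A|$ and $b_i\le|B|$. Put $u_i=|A_i\cap B_i|$.

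Since the vertices of each $V_i$ are twins, $\Delta_{H[I]}(A\cap I,B\cap I)$ depends only on $I\cap V_0$ and the numbers of vertices kept in the cells cut out by the $A_i$ and $B_i$. Averaging over $I\cap V_0$, we get
$$f_H(A,B)=\langle\psi,\ \pi_1(u_1)\otimes\cdots\otimes\pi_r(u_r)\rangle.$$
Here $\pi_i$ is given by (5) with parameters $a_i,b_i,|V_i|$. The function $\psi$ depends only on the block and satisfies $\|\psi\|_\infty\le1$.

Let $\ell_i=\min\{a_i,b_i\}$. If $\ell_i=0$, then $u_i=0$, and we take $P^{(i)}$ to be the constant $\pi_i(0)$. Otherwise put
$$\rho_i=\frac{\sqrt{a_ib_i}}{\ell_i}\ge1,\qquad J_i=\frac{\Lambda_i}{\log(6\rho_i)},\qquad \Lambda_i=\begin{cases}L/(10k)&\text{if $V_i$ is large,}\\ L^{4/5}&\text{otherwise.}\end{cases}$$
Let $P^{(i)}$ be the polynomial from Lemma 12 with $J=J_i$ and $m=\lceil80p\rceil+2$. On the block, define
$$g_H(A,B)=\langle\psi,\ P^{(1)}(u_1)\otimes\cdots\otimes P^{(r)}(u_r)\rangle.$$

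*The norm.* Since $u_i=\langle\mathbf 1_{A_i},\mathbf 1_{B_i}\rangle$, we have $\gamma(u_i/\ell_i)\le\rho_i$. Expanding the polynomials shows that the block has factorization norm at most
$$\prod_{i:\ell_i>0}C(6\rho_i)^{J_i}\le C^r\exp\big(L/10+L^{9/10}\big)\le e^{L/5}.$$
Summing over the blocks gives $\gamma(g_H)\le e^{L/2}$.

*The error.* Put $\eta_i=\|\pi_i(u_i)-P^{(i)}(u_i)\|_1$. Since $\log(6\rho)\le2\sqrt\rho$ for $\rho\ge1$, we have $\sqrt{\ell_i}/J_i\le2(a_ib_i)^{1/4}/\Lambda_i$. Thus
$$\eta_i\le\min\Big\{1,\ C\big((a_ib_i)^{1/4}/\Lambda_i\big)^m\Big\}.$$
For a large class, $m\ge4p$ gives $\eta_i\le C|A|^p|B|^pL^{-4p}$. For any other class, $(a_ib_i)^{1/4}\le L^{3/4}$, so
$$\eta_i\le CL^{-m/20}\le CL^{-4p-1/10}.$$
The errors of the second kind sum to at most $CL^{-4p}\le1$. Each $\pi_i(u_i)$ has norm one, so
$$|f_H-g_H|\le\prod_i(1+\eta_i)-1\le\Big(\sum_i\eta_i\Big)\prod_i(1+\eta_i)\le2^ke\sum_i\eta_i.$$
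This proves the stated bound. ∎

**Proof of the upper bound in Theorem 3.** After changing the constants, it suffices to treat $W,W'\in\mathscr W_p$ with $\operatorname{dist}(W,W')\le e^{-5L}$. Apply Lemma 8 with $R=\exp(L^{1/3})$. At a cost of $O(tL^{-4p})$, we may replace $W,W'$ by graphons $W_0,W_1\in\mathscr W_p$ over one finite measure space. Their degree functions are at most $R$, and $U=W_1-W_0$ satisfies $\|U\|_*\le e^{-L}$.

Fix $\varphi$ and $s\in[0,1]$. The graphon $W_s$ lies in $\mathscr W_p$. Write $D=D_{W_s}$ and $H=\widetilde G_T(W_s)$. Keeping each vertex of $H$ with probability $1/9$ gives $\widetilde G_t(W_s)$. By Lemma 9, it is therefore enough to show that
$$\Big|\iint U(x,y)\,\mathbb Ef_H(A_x,B_y)\,d\mu(x)\,d\mu(y)\Big|\le Ct^{2p}L^{-4p}.\tag{6}$$

Take $g_H$ from Lemma 14 if $H$ is tame, and $g_H=0$ otherwise. By Lemma 10, the contribution of $g_H$ to (6) is at most $(2+8T)e^{-L/2}\le CL^{-4p}$.

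The sizes $|A_x|$ and $|B_y|$ are Poisson with means $\lambda_x=TD(x)$ and $\lambda_y=TD(y)$. Each exceeds $e^{\sqrt L}$ with probability at most $TRe^{-\sqrt L}\le L^{-4p}$. Lemmas 13 and 14 now give
$$\mathbb E|f_H-g_H|(A_x,B_y)\le CL^{-4p}\big(1+\mathbb E[|A_x|^p|B_y|^p]\big).\tag{7}$$

Put $\Phi(\lambda)=\lambda+\lambda^p$. A Poisson variable of mean $\lambda$ has $p$th moment at most $C\Phi(\lambda)$. By symmetry, assume $\lambda_x\le\lambda_y$. The variable $|B_y\setminus A_x|$ is Poisson with mean at most $\lambda_y$, and is independent of $|A_x|$. Since $|B_y|\le|A_x|+|B_y\setminus A_x|$,
$$\mathbb E[|A_x|^p|B_y|^p]\le C\big(\lambda_x+\lambda_x^{2p}+\Phi(\lambda_x)\Phi(\lambda_y)\big)\le C'\big(1+\Phi(\lambda_x)\Phi(\lambda_y)\big).$$

Finally, $\|U\|_1\le2$, $|U|\le1$, and $\int\Phi(TD)\,d\mu\le2T^p$. Integrating (7) against $|U|$ gives at most $CT^{2p}L^{-4p}$, which proves (6). ∎

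## Appendix F. Exponential Tails

In this appendix $\tau(u)=O(e^{-\kappa u})$, and constants may depend on $t$ and $\tau$.

**Lemma 15.** *There are $c,C>0$ such that, if $\|W\|_1\le1$ and $\mu\{D_W>u\}\le2\tau(u)$ for all $u\ge1$, then*
$$\mathbb P\big(|V(G_t(W))|>m\big)\le Ce^{-cm}\qquad(m\ge0).$$

**Proof.** Let $N_1$ count the vertices with $D_W>1$ together with their neighbors. Let $N_2$ count the non-isolated vertices of the graph induced on $\{D_W\le1\}$. Then $|V(G_t(W))|\le N_1+N_2$.

Given the vertices with $D_W>1$, the number of their neighbors in $\{D_W\le1\}$ is Poisson, with mean at most the sum of their values of $tD_W$. Hence
$$\mathbb Ee^{\theta N_1}\le\exp\Big(t\int_{\{D_W>1\}}\big(e^{\theta+(e^\theta-1)tD_W}-1\big)\,d\mu\Big).$$
This is bounded uniformly in $W$ if we fix $\theta>0$ with $(e^\theta-1)t<\kappa$.

A finite graph without isolated vertices has a spanning forest of stars, each with at least one edge. So $e^{N_2}$ is at most the sum of $e^{|V(F)|}$ over all forests $F$ of such stars in the induced graph, including the empty forest. The Mecke formula gives
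$$\mathbb Ee^{N_2}\le\exp\Big(et\int_{\{D_W\le1\}}(e^{etD_W}-1)\,d\mu\Big)\le\exp(et\,e^{et}).$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 5(i).** It suffices to show that $\operatorname{dist}(W,W')\le e^{-L}$ implies $d_t(W,W')\le Ce^{-\alpha L}$ for large $L$. Apply Lemma 8 with $R=\varepsilon L$, where $\varepsilon>0$ is a small constant. At a cost exponentially small in $L$, we obtain $W_0,W_1\in\mathscr W(\tau)$ with $\|W_1-W_0\|_*\le e^{-L/5}$.

Fix $\varphi$ and $s$. Let $H=\widetilde G_t(W_s)$, let $V_0$ be its set of non-isolated vertices, and put $m=\lceil8t\varepsilon L\rceil$. Define $g_H(A,B)=\Delta_H(A,B)$ if $|V_0|,|A|,|B|\le m$, and $g_H(A,B)=0$ otherwise. Lemma 15 applies to $W_s$. Together with (1), it gives
$$\mathbb E|\Delta_H-g_H|(A_x,B_y)\le Ce^{-cm}.\tag{8}$$

Suppose $|V_0|\le m$. Fixing $A\cap V_0$, $B\cap V_0$, $|A|$, and $|B|$ divides the pairs with $|A|,|B|\le m$ into at most $4^m(m+1)^2$ blocks. On each block, $\Delta_H$ is a function of $u=|(A\cap B)\setminus V_0|$ bounded by one. Extend this function by zero to $\{0,\dots,m\}$. Newton's interpolation formula writes it as $\sum_{j\le m}c_j\binom uj$ with $|c_j|\le2^j$.

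The number $\binom uj$ is the inner product of the indicator vectors of the families of $j$-subsets of $A\setminus V_0$ and of $B\setminus V_0$. Its factorization norm is therefore at most $\binom mj$. It follows that
$$\gamma(g_H)\le4^m(m+1)^23^m\le e^{L/10}$$
for small $\varepsilon$ and large $L$. Lemmas 9 and 10, together with (8), give $d_t(W_0,W_1)\le C(e^{-L/10}+e^{-cm})$, which is exponentially small in $L$. ∎
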